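# Unbalanced Weak Optimal Transport without Compactness: A Necessary and Sufficient Condition for Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung, Han, Li and Li proved a dual formula, with bounded continuous potentials, for unbalanced weak optimal transport with total variation penalties. Their cost is lower semicontinuous, convex, and subject to a tightness condition that excludes even $|x-y|^2$ on $\mathbb R^d$. We determine exactly when the formula holds. For a Borel cost bounded from below and general entropy penalties on Polish spaces, we identify the dual value as the minimum of a transport problem with one reservoir point added to each space. It follows that a cost with infimum zero satisfies the formula for all marginals and all total variation penalties that charge for excess mass if and only if its completion to sub-probability measures is lower semicontinuous and convex. For a fixed penalty, we reduce duality to the case of a single source point, and we give an explicit criterion for linear costs. We also classify the spaces and positive penalty rates for which the tightness condition can be deleted.

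## 1 Introduction

In weak optimal transport, the price paid at a source point may depend nonlinearly on the distribution of its destinations [1, 2, 11]. In unbalanced transport, the marginal constraints are replaced by penalties, so that mass can be created or discarded [12, 13]. Chung, Han, Li and Li [8] combine the two, using asymmetric total variation (TV) penalties. Their main result, [8, Theorem 3.2], expresses the optimal value as a supremum over bounded continuous potentials.

That theorem rests on *property (T)*: every sequence of plans with bounded transport cost is tight. On a non-compact space, no cost that vanishes on the diagonal has this property. Some condition is nevertheless needed. TV penalties allow mass to be created at a finite price arbitrarily far away, and this can open a duality gap even for a polynomial cost. In this paper we find the exact condition.

**Our Contributions.**

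- **The dual value in general.** We compute it without semicontinuity, convexity or tightness of the cost, for arbitrary entropy penalties (Theorem 3.1). We assume only that creating mass on both sides and transporting it has a positive price.
- **A characterization of duality.** One condition, property (S), replaces the semicontinuity, convexity and tightness hypotheses of [8]. It is sufficient, and it is necessary for the formula to hold across all TV penalties (Theorem 3.2). The numerical hypothesis of [8] is also relaxed to its sharp form.
- **Exact criteria for a fixed penalty.** Duality can be tested on single source points (Theorem 3.3). This gives one existence and duality theorem containing those of [8], [9] and, on Polish spaces, [12] (Corollary 3.1). It also gives a complete answer for linear costs (Theorem 3.4) and the list of cases in which (T) is superfluous (Theorem 3.5).

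**Related Work.**

Liero, Mielke and Savaré [12] prove duality for linear costs when both penalties are superlinear or the cost has compact sublevels. Chung and Trinh [9] treat weak costs when both penalties are superlinear or both spaces are compact. Their preprint [10] considers symmetric TV penalties on locally compact spaces; Theorem 3.5 shows that local compactness alone does not replace (T). For balanced weak transport with integrable potentials, see [3]. Unnormalized kernels on compact spaces are studied in [7], and a dynamic model with coercive costs in [6].

Several of our tools come from earlier work. Savaré and Sodini [14] obtain unbalanced transport as the closed convex envelope of a lower semicontinuous cost on pairs of weighted Dirac masses. Lemma A.3 adapts their method to pairs whose second member is an arbitrary measure, and the sufficiency half of Theorem 3.4 is close to their duality theorem. The same lemma uses tightness of measures on measures as in [2], and recovers potentials from linear minorants as in [8, 9]. Reservoir points are familiar from partial transport [5].

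## 2 Unbalanced weak transport and its dual

### 2.1 Background on weak costs and penalties

Let $X,Y$ be nonempty Polish spaces. We write $\mathcal M$, $\mathcal M_{\le1}$ and $\mathcal P$ for the finite nonnegative, sub-probability and probability Borel measures, all with the weak topology. The mass of $\beta$ is $|\beta|$, and $\beta(f)=\int f\,d\beta$. We use $0\cdot\infty=0$ and abbreviate "lower semicontinuous" to lsc.

**Weak costs.** A *cost* is a Borel function $C:X\times\mathcal P(Y)\to(-\infty,\infty]$ that is bounded from below and not identically $+\infty$. It is *convex* if every $C(x,\cdot)$ is convex. A *plan* is a measure $\gamma\in\mathcal M(X\times Y)$. Its marginals are $\gamma_1,\gamma_2$, its disintegration is $(\gamma_x)$, and its transport cost is
$$\mathcal T_C(\gamma)=\int C(x,\gamma_x)\,\gamma_1(dx).$$
The cost is *linear* if $C(x,p)=\int c(x,y)\,p(dy)$ for some $c$.

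**Penalties.** An *entropy function* is a convex lsc function $F:[0,\infty)\to[0,\infty]$ that is finite at some positive point. Put
$$a=-F'(0+),\qquad b=\lim_{s\to\infty}\frac{F(s)}s,\qquad I(t)=\inf_{s\ge0}\{st+F(s)\},$$
with $a=\infty$ if $F(0)=\infty$. For the Lebesgue decomposition $\beta=\rho\mu+\beta^\perp$, let
$$\mathcal F(\beta|\mu)=\int F(\rho)\,d\mu+b|\beta^\perp|.$$
We say that $F$ has *linear growth* if it is finite everywhere and $b<\infty$. The *TV penalties* are $F(s)=a(1-s)^++b(s-1)^+$ with $a,b\in[0,\infty)$. For these,
$$\mathcal F(\beta|\mu)=a|(\mu-\beta)^+|+b|(\beta-\mu)^+|=(a+b)|(\mu-\beta)^+|+b(|\beta|-|\mu|),\tag{1}$$
and $I(t)$ equals $t\wedge a$ for $t\ge-b$ and $-\infty$ otherwise.

### 2.2 The problem considered

Fix entropy functions $F_1,F_2$, with associated $a_i,b_i,I_i,\mathcal F_i$. For $\mu\in\mathcal M(X)$ and $\nu\in\mathcal M(Y)$, the primal problem is
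$$\mathcal E_C(\mu,\nu)=\inf_\gamma\mathrm{ET}_C(\gamma|\mu,\nu),\qquad \mathrm{ET}_C(\gamma|\mu,\nu)=\mathcal F_1(\gamma_1|\mu)+\mathcal F_2(\gamma_2|\nu)+\mathcal T_C(\gamma).$$
A pair $(\varphi,\psi)\in C_b(X)\times C_b(Y)$ is *admissible* if $I_1(\inf\varphi)$ and $I_2(\inf\psi)$ are finite and
$$\varphi(x)+p(\psi)\le C(x,p)\quad\text{for all }x\in X,\ p\in\mathcal P(Y).$$
The dual value is
$$\mathcal D_C(\mu,\nu)=\sup\Big\{\int I_1(\varphi)\,d\mu+\int I_2(\psi)\,d\nu:(\varphi,\psi)\text{ admissible}\Big\}.$$
For TV penalties this is the dual problem of [8]. The integrands are bounded and continuous, so $\mathcal D_C$ is lsc. Also $\mathcal D_C\le\mathcal E_C$ (Appendix A.1). We ask when
$$\mathcal E_C(\mu,\nu)=\mathcal D_C(\mu,\nu)\quad\text{for all }\mu\in\mathcal M(X),\ \nu\in\mathcal M(Y).\tag{D}$$

Theorem 3.2 of [8] gives (D) for TV penalties when $C$ is lsc, convex, has property (T), and satisfies $(b_1+b_2)/2+\inf C>0$. In place of the last hypothesis we use the weaker condition $\kappa>0$, where
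$$\kappa=b_1+b_2+\inf C.$$

**Example 2.1 (A gap for a polynomial cost).** Take $X=Y=\mathbb R$, the linear cost $c(x,y)=(1-xy)^2$, and TV penalties with $a_1=2$ and $a_2=b_1=b_2=1$. Then $\mathcal E_C(\delta_x,0)=\min\{2,1+\inf_yc(x,y)\}$, which is $1$ for $x\ne0$ and $2$ for $x=0$. Since $\mathcal D_C$ is lsc, $\mathcal D_C(\delta_0,0)\le1<\mathcal E_C(\delta_0,0)$.

## 3 Main theoretical results

Section 3.1 computes the dual value and characterizes the costs for which (D) holds. Section 3.2 treats fixed penalties and the existence of optimal plans. Section 3.3 shows which hypotheses can be dropped. The proofs are in Appendix A.

### 3.1 A dual representation for general costs

Add an isolated point to each space: $\widehat X=X\sqcup\{\partial\}$ and $\widehat Y=Y\sqcup\{\partial\}$. We identify $q\in\mathcal M_{\le1}(Y)$ with $\widehat q=q+(1-|q|)\delta_\partial\in\mathcal P(\widehat Y)$. This identification is an affine homeomorphism.

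**Definition 3.1.** The *completion* of $C$ is the function on $\widehat X\times\mathcal M_{\le1}(Y)$ given by
$$\begin{aligned}
C^\sharp(x,q)&=\lim_{\varepsilon\downarrow0}\ \inf\{C(x,p):p\in\mathcal P(Y),\ |(q-p)^+|\le\varepsilon\},\qquad x\in X,\\
C^\sharp(\partial,q)&=\lim_{\varepsilon\downarrow0}\ \inf\{\mathcal T_C(\gamma):\gamma\in\mathcal P(X\times Y),\ |(q-\gamma_2)^+|\le\varepsilon\}.
\end{aligned}$$
We say that $C$ has *property (S)* if $C^\sharp$ is jointly lsc and is convex in $q$.

Thus $C^\sharp(x,q)$ is the price of covering the demand $q$ with one unit of mass from $x$, when the surplus may be sent anywhere. At $\partial$, the origin of that unit is free as well.

Let $\widehat C$ be the supremum of all minorants of $C^\sharp$ that are jointly lsc and convex in $q$. It is an lsc convex cost on $\widehat X\times\mathcal P(\widehat Y)$, and it does not depend on the penalties. Property (S) says that $\widehat C=C^\sharp$.

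**Theorem 3.1 (The dual value).** *Let $C$ be any cost and let $F_1,F_2$ be entropy functions with $\kappa>0$. For all $\mu\in\mathcal M(X)$ and $\nu\in\mathcal M(Y)$,*
$$\mathcal D_C(\mu,\nu)=\min_{\widehat\gamma\in\mathcal M(\widehat X\times\widehat Y)}\mathrm{ET}_{\widehat C}(\widehat\gamma|\mu,\nu).$$

Our main result says when this relaxed problem has the same value as the original one.

**Theorem 3.2 (Dual representation).** *Let $C$ be any cost.*

1. *If $C$ has property (S), then (D) holds whenever $\kappa>0$ and $F_2$ has linear growth. In particular, it holds for all TV penalties with $\kappa>0$.*
2. *Conversely, if $\inf C\le0$ and (D) holds for all TV penalties with $\kappa>0$, then $C$ has property (S).*

**Remark 3.1.** Adding a constant to $C$ does not affect (S). Hence an arbitrary cost has property (S) if and only if $C-\inf C$ satisfies (D) for all TV penalties with $b_1+b_2>0$. In particular, the costs allowed in [8] have property (S), by Corollary 3.1 below. Section 4 gives costs with property (S) that fail (T), including one that is not lsc.

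### 3.2 Fixed penalties and existence of optimal plans

For a single pair of penalties, (D) can hold without (S). To treat this case, consider the closed cone of problems with at most one source point,
$$\Sigma=\{(r\delta_x,\nu):r\ge0,\ x\in X,\ \nu\in\mathcal M(Y)\}.$$
For $\sigma\in\Sigma$, let $H(\sigma)$ be the best value of a plan that uses only that point:
$$H(r\delta_x,\nu)=\inf\{\mathrm{ET}_C(s\delta_x\otimes p\,|\,r\delta_x,\nu):s\ge0,\ p\in\mathcal P(Y)\}.$$
When $r=0$, the infimum also runs over $x\in X$. We write $\underline g$ for the lsc envelope of a function $g$. Thus $\underline H$ is the lsc envelope of $H$ on $\Sigma$.

**Theorem 3.3 (Reduction to one source point).** *Suppose that every $C(x,\cdot)$ is convex and lsc, and that $\kappa>0$. The following are equivalent:*

- *(a) (D) holds;*
- *(b) $\mathcal E_C=\mathcal D_C$ on $\Sigma$;*
- *(c) the restriction of $\mathcal E_C$ to $\Sigma$ is lsc;*
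- *(d) $\mathcal E_C\le\underline H$ on $\Sigma$.*

*If they hold and optimal plans exist for all data in $\Sigma$, then optimal plans exist for all $\mu,\nu$. For TV penalties, (a)–(d) are equivalent with no assumption on $\kappa$.*

Condition (d) can be checked under a local form of tightness.

**Corollary 3.1 (Existence and duality).** *Let $C$ be lsc and convex, and let $F_1,F_2$ be entropy functions with $\kappa>0$. Suppose that every sequence with $\sup_nC(x_n,p_n)<\infty$ satisfies:*

- *(L1) if $(x_n)$ converges, then $(p_n)$ is tight;*
- *(L2) if $(x_n)$ has no cluster point, then $p_n(K)\to0$ for every compact $K\subset Y$.*

*Then (D) holds and optimal plans exist for all $\mu,\nu$. Condition (L1) may be omitted if $b_2=\infty$. Condition (L2) may be omitted if $a_2\le b_1+\inf C$.*

Property (T), applied to the plans $\delta_{x_n}\otimes p_n$, gives (L1) and makes (L2) vacuous. The same happens for compact spaces and for linear costs with compact sublevels. If both penalties are superlinear, neither condition is needed. The corollary therefore covers the settings of [8], [9] and, on Polish spaces, [12]. By Markov's inequality it also covers every lsc convex cost on $\mathbb R^d$ with $C(x,p)\ge\theta(\int|x-y|\,p(dy))$, where $\theta$ is nondecreasing and $\theta(t)\to\infty$.

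For linear costs the criterion is explicit.

**Theorem 3.4 (Linear costs).** *Let $C$ be the linear cost of an lsc function $c$ that is bounded from below, and let $F_1,F_2$ be entropy functions with $\kappa>0$. Then (D) holds if and only if both functions*
$$x\mapsto a_1\wedge\Big(b_2+\inf_yc(x,y)\Big),\qquad y\mapsto a_2\wedge\Big(b_1+\inf_xc(x,y)\Big)$$
*are lsc.*

### 3.3 Sharpness of the hypotheses

By Theorem 3.4, TV penalties with four equal positive rates satisfy (D) for every nonnegative lsc linear cost. For weak costs this fails already on $\mathbb R$.

**Theorem 3.5 (When property (T) can be deleted).** *Fix TV penalties with $a_1,a_2,b_1,b_2>0$. Then (D) holds for every nonnegative lsc convex cost on $X\times\mathcal P(Y)$ if and only if at least one of the following is true:*

1. *$X$ and $Y$ are both discrete;*
2. *$Y$ is finite;*
3. *$Y$ is compact, and either $X$ is compact or $a_2\le b_1$.*

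The condition $\kappa>0$ in Theorem 3.2 and Corollary 3.1 cannot be weakened to $\kappa\ge0$, even on compact spaces.

**Example 3.1.** Let $X$ be a point and $Y=\{0,2\}\cup\{1/n:n\ge1\}$. Take TV penalties with $a_2+b_2>0$. Put $p_n=(1-\frac1n)\delta_2+\frac1n\delta_{1/n}$ and $p_\infty=\delta_2$. The set $K$ of mixtures of these measures is convex. It is also compact, being a continuous image of $\mathcal P(\mathbb N\cup\{\infty\})$.

Let $C=-b_1-b_2$ on $K$ and $C=\infty$ elsewhere, so that $\kappa=0$. By (1), every plan of finite cost satisfies
$$\mathrm{ET}_C(\gamma|0,\nu)=(a_2+b_2)|(\nu-\gamma_2)^+|-b_2|\nu|.$$
Taking $\gamma_2=np_n$ gives $\mathcal E_C(0,\delta_{1/n})=-b_2$. No element of $K$ charges $0$, so $\mathcal E_C(0,\delta_0)=a_2$. Thus $\mathcal E_C$ is not lsc and (D) fails.

## 4 Examples and illustrative applications

The first two examples use the following observation. Suppose that $G$ is lsc on $X\times\mathcal M_{\le1}(Y)$, nondecreasing in $q$, and at most $C$ on $X\times\mathcal P(Y)$. Then $G\le C^\sharp$. Indeed, $C(x,p)\ge G(x,p\wedge q)$, and $p\wedge q\to q$ as $|(q-p)^+|\to0$.

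### 4.1 Marton-type costs on any Polish space

Let $X=Y$, and let $c\ge0$ be lsc with $c(x,x)=0$. Let $\alpha:[0,\infty]\to[0,\infty]$ be convex, nondecreasing and lsc, with $\alpha(0)=0$. Put $G(x,q)=\alpha(\int c(x,y)\,q(dy))$, and let $C$ be the restriction of $G$ to probability measures, as in [11].

The choice $p=q+(1-|q|)\delta_x$ and the observation give $C^\sharp(x,q)=G(x,q)$. Plans on the diagonal give $C^\sharp(\partial,\cdot)=0$. Hence (S) holds. This includes all powers of the distance on a separable Hilbert space. Property (T) fails whenever $X$ is not compact.

### 4.2 A barycentric cost

Let $X=Y=[0,\infty)$, let $m(q)=\int y\,q(dy)$, and let $C(x,p)=(m(p)-x)^2$. This cost is not lsc: consider $x=1$ and $p_n=(1-\frac1n)\delta_0+\frac1n\delta_n$. We claim that
$$C^\sharp(x,q)=\big((m(q)-x)^+\big)^2,\qquad C^\sharp(\partial,q)=0.$$
The observation gives the lower bound in the first formula. For the upper bound, take a compactly supported $q'\le q$ with $|q'|<1$ and $|q-q'|\le\varepsilon$. Place the missing mass at $(x-m(q'))^+/(1-|q'|)$. The resulting probability measure has mean $\max\{x,m(q')\}$. Diagonal plans give the second formula. Hence (S) holds and Theorem 3.2 applies.

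### 4.3 Finitely many facilities

**Corollary 4.1.** *Let $Y=\{y_1,\dots,y_M\}$ and $\nu=\sum_jm_j\delta_{y_j}$. Let $C$ be lsc and convex, and take TV penalties with $\kappa>0$. For $w\in\mathbb R^M$ put $w^C(x)=\min_p\{C(x,p)-p(w)\}$. Then*
$$\mathcal E_C(\mu,\nu)=\max\Big\{\int a_1\wedge w^C\,d\mu+\sum_jm_jw_j:\ w\in[-b_2,a_2]^M,\ w^C\ge-b_1\text{ on }X\Big\}.$$

The constraint $w^C\ge-b_1$ cannot be replaced by truncating $w^C$ at $-b_1$, as is done in [8, Theorem 3.3]. If $\mu=0$, $M=1$, $m_1>0$, $\inf C=0$ and $a_2>b_1$, the value is $b_1m_1$, whereas the truncated formula gives $a_2m_1$.

## 5 Conclusion and future work

Continuous potentials detect only the closed convex envelope of the completed cost. For normalized costs, duality across all TV penalties holds exactly when the completion equals this envelope. We have not addressed when the supremum is attained by continuous potentials, apart from the case of finite $Y$. It would also be useful to have a criterion for one fixed penalty and a non-convex cost.

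## A Proofs of the results in Sections 3 and 4

### A.1 Auxiliary lemmas

We use two standard measurability facts [4, Chapter 7].

- The disintegration $\gamma_x$ can be chosen jointly Borel in $(\gamma,x)$. Consequently $\mathcal T_C$ is Borel.
- A Borel subset of a product of Polish spaces has a universally measurable selector over its projection (Jankov–von Neumann). Given a finite measure, the selector agrees almost everywhere with a Borel map.

For an entropy function $F$, put $J(u)=\sup_{s>0}(u-F(s))/s$. Since $F$ is continuous on its domain, the infimum defining $I$ may be restricted to $s>0$. Hence $J(u)\le t$ if and only if $u\le I(t)$. The Fenchel–Moreau theorem gives $\sup I=F(0)$, and we set $I(\infty)=F(0)$. It follows that on $(-\infty,F(0))$ the function $J$ is finite, convex, continuous and nondecreasing, and that $I(J(u))\ge u$ there.

By [12, Theorem 2.7 and Remark 2.8], on every Polish space
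$$\mathcal F(\beta|\mu)=\sup\{\mu(u)-\beta(J(u)):u\in C_b,\ \sup u<F(0)\}.\tag{2}$$

**Lemma A.1.** *Let $F$ be an entropy function.*

1. *$\mathcal F$ is jointly lsc and positively homogeneous. For mixtures of finite mass, $\mathcal F(\int\beta^zdQ\,|\int\mu^zdQ)\le\int\mathcal F(\beta^z|\mu^z)\,dQ$.*
2. *$\mathcal F(\beta+\beta'|\mu)\le\mathcal F(\beta|\mu)+b|\beta'|$ and $\mathcal F(\beta|\mu)\le\mathcal F(\beta+\beta'|\mu)+a|\beta'|$.*
3. *$\int I(\varphi)\,d\mu\le\mathcal F(\beta|\mu)+\beta(\varphi)$ if $\varphi$ is Borel and is either $[0,\infty]$-valued, or bounded with $I(\inf\varphi)>-\infty$.*
4. *If $F$ has linear growth, then $\mathcal F(\cdot|\mu)$ is continuous in total variation.*

*Proof.* Part 1 follows from (2).

For part 2, note that $F(s)-bs$ is nonincreasing if $b<\infty$, that $F(s)+as$ is nondecreasing if $a<\infty$, and that $a+b\ge0$. Apply these facts to the densities and singular parts.

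For part 3, integrate $I(\varphi)\le F(\rho)+\rho\varphi$ against $\mu$, and $0\le b+\varphi$ against $\beta^\perp$.

For part 4, convergence in total variation gives convergence of the densities in $L^1(\mu)$ and of the singular masses. Since $F$ is continuous and $0\le F(s)\le F(0)+bs$, Vitali's theorem applies. ∎

For an admissible pair and any plan, part 3 gives
$$\int I_1(\varphi)\,d\mu+\int I_2(\psi)\,d\nu\le\mathcal F_1(\gamma_1|\mu)+\mathcal F_2(\gamma_2|\nu)+\int[\varphi(x)+\gamma_x(\psi)]\,\gamma_1(dx)\le\mathrm{ET}_C(\gamma|\mu,\nu).\tag{3}$$
Thus $\mathcal D_C\le\mathcal E_C$. Inequality (3) also holds for bounded Borel potentials that satisfy the same constraints.

**Normalization.** If $\kappa>0$, choose real numbers $t_i>-b_i$ with $t_1+t_2<\inf C$. Replace $F_i(s)$ by $F_i(s)+t_is-I_i(t_i)$, replace $C$ by $C-t_1-t_2$, and subtract $t_1,t_2$ from the potentials. Then $\mathrm{ET}_C$, $\mathrm{ET}_{\widehat C}$ and $\mathcal D_C$ all decrease by the continuous function $I_1(t_1)|\mu|+I_2(t_2)|\nu|$. The rates become $a_i-t_i$ and $b_i+t_i$. In proving Theorems 3.1, 3.3 and 3.4 and Corollary 3.1 for $\kappa>0$, we may therefore assume
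$$C\ge c_0>0.\tag{N}$$

**Lemma A.2 (Gluing).** *Suppose that every $C(x,\cdot)$ is convex and lsc.*

1. *If $\gamma=\int\gamma^z\,Q(dz)$ is a mixture of plans with finite mass, then $\mathcal T_C(\gamma)\le\int\mathcal T_C(\gamma^z)\,Q(dz)$.*
2. *Assume (N). Let $Q$ be a finite measure on $\mathcal M(X)\times\mathcal M(Y)$ with barycenter $(\mu,\nu)=\int\sigma\,Q(d\sigma)$, and let $h\ge0$ be Borel and $Q$-integrable. If for $Q$-almost every $\sigma$ some plan satisfies $\mathrm{ET}_C(\gamma|\sigma)\le h(\sigma)$, then some plan satisfies $\mathrm{ET}_C(\gamma|\mu,\nu)\le\int h\,dQ$.*

*Proof.* Disintegrate $Q(dz)\gamma_1^z(dx)=\gamma_1(dx)Q_x(dz)$. Then $\gamma_x=\int\gamma^z_x\,Q_x(dz)$ for $\gamma_1$-almost every $x$. The function $C(x,\cdot)$ is a supremum of continuous affine functions, so Jensen's inequality gives part 1.

For part 2, the set $\{(\sigma,\gamma):\mathrm{ET}_C(\gamma|\sigma)\le h(\sigma)\}$ is Borel. Select $\gamma^\sigma$ from it measurably. Since $c_0|\gamma^\sigma|\le h(\sigma)$, the plan $\gamma=\int\gamma^\sigma\,dQ$ has finite mass. Apply part 1 and Lemma A.1(1). ∎

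We regard a pair $\sigma=(\mu,\nu)$ as a measure on $X\sqcup Y$. Then $\Sigma_1=\{\sigma\in\Sigma:|\sigma|=1\}$ is a closed subset of $\mathcal P(X\sqcup Y)$.

**Lemma A.3 (Superposition).** *Let $C\ge0$. If $\mathcal D_C(\mu,\nu)<\infty$, there is $Q\in\mathcal M(\Sigma_1)$ with barycenter $(\mu,\nu)$ and $\int\underline H\,dQ\le\mathcal D_C(\mu,\nu)$.*

*Proof.* Let $W(\sigma)$ be the infimum of $\int\underline H\,dQ$ over all $Q\in\mathcal M(\Sigma_1)$ with barycenter $\sigma$. The function $W$ is nonnegative and sublinear, with $W(0)=0$. Since $H$ is positively homogeneous, $W\le H$ on $\Sigma$.

*Step 1: $W$ is lsc and its infimum is attained when finite.* Let $\sigma_n\to\sigma$, and let $Q_n$ have barycenter $\sigma_n$. The masses $|Q_n|=|\sigma_n|$ are bounded. Given $\varepsilon>0$, choose compact sets $K_j\subset X\sqcup Y$ with $\sup_n\sigma_n(K_j^c)\le\varepsilon4^{-j}$. The set
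$$\{\tau\in\Sigma_1:\tau(K_j^c)\le2^{-j}\text{ for all }j\ge1\}$$
is compact. By Markov's inequality, its complement has $Q_n$-measure at most $\varepsilon$. Hence $(Q_n)$ is relatively compact.

Every cluster point has barycenter $\sigma$, because $\tau\mapsto\tau(g)$ is bounded and continuous on $\Sigma_1$ for $g\in C_b(X\sqcup Y)$. Since $Q\mapsto\int\underline H\,dQ$ is lsc, both claims follow.

*Step 2: $W\le\mathcal D_C$.* Extend $W$ by $+\infty$ to signed measures. The positive cone is weakly closed and metrizable, so the extension is lsc. By the Fenchel–Moreau theorem, $W$ is the supremum of its linear minorants $(\mu',\nu')\mapsto\mu'(u)+\nu'(v)$ with $u\in C_b(X)$ and $v\in C_b(Y)$. Fix such a minorant. Since $W\le H$,
$$r\,u(x)+\nu'(v)\le\mathrm{ET}_C(s\delta_x\otimes p\,|\,r\delta_x,\nu')\quad\text{for all }r,s,x,p,\nu'.\tag{4}$$
Taking $s=0$ shows that $u\le F_1(0)$ and $v\le F_2(0)$.

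Now take $s=1$, $r=1/\alpha$ and $\nu'=\theta^{-1}p$. Here $\alpha>0$ satisfies $F_1(\alpha)<\infty$, and $\theta$ is a simple Borel function with values in $D=\{t>0:F_2(t)<\infty\}$. Then (4) reads
$$\frac{u(x)-F_1(\alpha)}\alpha+\int\frac{v-F_2(\theta)}\theta\,dp\le C(x,p).$$
Fix a dense sequence in $D$. Let $\theta_k(y)$ be the first maximizer of $(v(y)-F_2(t))/t$ among its first $k$ terms. The corresponding integrands are bounded from below and increase to $J_2(v)$. Monotone convergence and a supremum over $\alpha$ give
$$J_1(u(x))+p(J_2(v))\le C(x,p).$$

For $\varepsilon>0$, the functions $\varphi=J_1(u-\varepsilon)$ and $\psi=J_2(v-\varepsilon)$ are therefore bounded, continuous and admissible. They satisfy $I_1(\varphi)\ge u-\varepsilon$ and $I_2(\psi)\ge v-\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\mu(u)+\nu(v)\le\mathcal D_C(\mu,\nu)$. ∎

Write $f(s,r)=\mathcal F_1(s\delta_x|r\delta_x)$. This function does not depend on $x$, is lsc in $(s,r)$, and satisfies $f(s,0)=b_1s$.

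**Lemma A.4 (Limits at one source point).** *Assume (N), and let $\sigma=(r\delta_x,\nu)\in\Sigma$ satisfy $\underline H(\sigma)<\infty$. There are $s\ge0$, $q\in\mathcal M_{\le1}(Y)$, $\ell\in[c_0,\infty]$, points $x_n\in X$, and measures $0\le q_n\le p_n\in\mathcal P(Y)$ such that*
$$q_n\to q,\qquad C(x_n,p_n)\to\ell,\qquad x_n\to x\ \text{ if }r>0,$$
*and*
$$f(s,r)+\mathcal F_2(sq|\nu)+b_2s(1-|q|)+s\ell\le\underline H(\sigma).\tag{5}$$

*Proof.* Choose $\sigma_n=(r_n\delta_{x_n},\nu_n)\to\sigma$ and $s_n,p_n$ with
$$\mathrm{ET}_C(s_n\delta_{x_n}\otimes p_n|\sigma_n)\to\underline H(\sigma).$$
Then $r_n\to r$, and $x_n\to x$ if $r>0$. By (N), $(s_n)$ is bounded.

Embed $Y$ homeomorphically as a Borel subset of a compact metric space $\overline Y$. Along a subsequence, $s_n\to s$, $C(x_n,p_n)\to\ell$, and $p_n\to\overline p$ in $\mathcal P(\overline Y)$. Put $q=\overline p|_Y$. Lower semicontinuity of $\mathcal F_2$ on $\overline Y$ gives
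$$\liminf_n\mathcal F_2(s_np_n|\nu_n)\ge\mathcal F_2(s\overline p|\nu)=\mathcal F_2(sq|\nu)+b_2s(1-|q|).$$
Also $\liminf_nf(s_n,r_n)\ge f(s,r)$ and $\liminf_ns_nC(x_n,p_n)\ge s\ell$. Adding these inequalities proves (5).

By Skorokhod's theorem there are random variables $Z_n\to Z$ almost surely in $\overline Y$, with laws $p_n$ and $\overline p$. Define $q_n(B)=\mathbb P(Z_n\in B,\ Z\in Y)$. Then $q_n\le p_n$, and dominated convergence gives $q_n(g)\to q(g)$ for all $g\in C_b(Y)$. ∎

### A.2 Proof of Theorem 3.1

Assume (N). Then $\widehat C\ge c_0$ as well. Definition 3.1 gives
$$\widehat C(\xi,q)\le C^\sharp(\xi,q)\le C(x,p)\qquad\text{if }q\le p\text{ and }\xi\in\{x,\partial\}.\tag{6}$$

Extend an admissible pair by $\varphi(\partial)=\inf\varphi$ and $\psi(\partial)=\inf\psi$. Let $\gamma$ be a probability plan on $X\times Y$ with $|(q-\gamma_2)^+|\le\varepsilon$, and with $\gamma_1=\delta_\xi$ if $\xi\in X$. Then $\varphi(\xi)\le\gamma_1(\varphi)$ and
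$$\widehat q(\psi)=\inf\psi+q(\psi-\inf\psi)\le\gamma_2(\psi)+\varepsilon(\sup\psi-\inf\psi).$$
Since $\gamma_1(\varphi)+\gamma_2(\psi)\le\mathcal T_C(\gamma)$, we obtain $\varphi(\xi)+\widehat q(\psi)\le C^\sharp(\xi,q)$. The left side is continuous and affine in $q$, so it is at most $\widehat C(\xi,q)$. Thus the extended pair is admissible for $\widehat C$. By (3), $\mathcal D_C(\mu,\nu)\le\mathrm{ET}_{\widehat C}(\widehat\gamma|\mu,\nu)$ for every $\widehat\gamma$.

It remains to find a plan attaining equality when $\mathcal D_C(\mu,\nu)<\infty$. Take $Q$ from Lemma A.3. For $\sigma=(r\delta_x,\nu')$ with $\underline H(\sigma)<\infty$, take the data of Lemma A.4. Put $\xi=x$ if $r>0$, and $\xi=\partial$ otherwise. By (6) and lower semicontinuity, $\widehat C(\xi,q)\le\ell$. Hence (5) gives
$$\mathrm{ET}_{\widehat C}(s\delta_\xi\otimes\widehat q\,|\,\sigma)\le\underline H(\sigma).$$
Lemma A.2, applied to $\widehat C$ with $h=\underline H$, yields a plan with $\mathrm{ET}_{\widehat C}(\widehat\gamma|\mu,\nu)\le\mathcal D_C(\mu,\nu)$. ∎

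### A.3 Proof of Theorem 3.2

*Step 1: replacing kernels.* Suppose that $C^\sharp=\widehat C$ on $X\times\mathcal M_{\le1}(Y)$. We show that for each $\eta\in\mathcal M(X\times\widehat Y)$ and $\varepsilon>0$ there is a plan $\gamma$ on $X\times Y$ with
$$\gamma_1=\eta_1,\qquad\big|(\eta_2|_Y-\gamma_2)^+\big|\le\varepsilon|\eta|,\qquad\mathcal T_C(\gamma)\le\mathcal T_{\widehat C}(\eta)+\varepsilon|\eta|.\tag{7}$$
Put $q_x=\eta_x|_Y$. The set
$$\{(x,p):|(q_x-p)^+|\le\varepsilon,\ C(x,p)\le\widehat C(x,q_x)+\varepsilon\}$$
is Borel, and its sections are nonempty by Definition 3.1. Select $p_x$ measurably and put $\gamma(dx,dy)=\eta_1(dx)p_x(dy)$. Integration gives (7).

*Step 2: sufficiency.* Assume (S) and $\mathcal D_C(\mu,\nu)<\infty$. Write the minimizer of Theorem 3.1 as $\widehat\gamma=\eta'+m\delta_\partial\otimes\widehat q$, where $\eta'$ is concentrated on $X\times\widehat Y$. By (S), there is $\zeta\in\mathcal P(X\times Y)$ with
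$$|(q-\zeta_2)^+|\le\varepsilon,\qquad\mathcal T_C(\zeta)\le\widehat C(\partial,q)+\varepsilon.$$
Put $\eta=\eta'+m\zeta$. Lemma A.2(1) and (6) give $\mathcal T_{\widehat C}(\eta)\le\mathcal T_{\widehat C}(\widehat\gamma)+m\varepsilon$.

Apply Step 1 to $\eta$, and put $\beta=\widehat\gamma_2|_Y$. We obtain a plan $\gamma^\varepsilon$ of mass $|\widehat\gamma|$ with
$$\gamma_1^\varepsilon=\eta'_1+m\zeta_1,\qquad|(\beta-\gamma^\varepsilon_2)^+|\le2\varepsilon|\widehat\gamma|,\qquad\mathcal T_C(\gamma^\varepsilon)\le\mathcal T_{\widehat C}(\widehat\gamma)+2\varepsilon|\widehat\gamma|.$$
By Lemma A.1(2),
$$\mathcal F_1(\gamma_1^\varepsilon|\mu)\le\mathcal F_1(\eta_1'|\mu)+b_1m=\mathcal F_1(\widehat\gamma_1|\mu).$$
The measures $\beta^\varepsilon=\beta\wedge\gamma_2^\varepsilon$ tend to $\beta$ in total variation. Lemma A.1(2) and (4) therefore give
$$\mathcal F_2(\gamma_2^\varepsilon|\nu)\le\mathcal F_2(\beta^\varepsilon|\nu)+b_2(|\widehat\gamma|-|\beta^\varepsilon|)\longrightarrow\mathcal F_2(\beta|\nu)+b_2(|\widehat\gamma|-|\beta|)=\mathcal F_2(\widehat\gamma_2|\nu).$$
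Hence $\mathcal E_C(\mu,\nu)\le\mathrm{ET}_{\widehat C}(\widehat\gamma|\mu,\nu)=\mathcal D_C(\mu,\nu)$. This proves part 1.

*Step 3: a consequence of duality.* Assume the hypotheses of part 2, and put $c_*=\inf C\le0$. Given $k>0$ and $A\ge k-c_*$, choose
$$b_1=k-c_*,\qquad b_2=0,\qquad a_1=A-b_1,\qquad a_2=A.$$
Then $\kappa=k$, and (1) gives
$$\mathrm{ET}_C(\gamma|\mu,\nu)+b_1|\mu|=\mathcal T_{C-c_*}(\gamma)+k|\gamma|+A|(\mu-\gamma_1)^+|+A|(\nu-\gamma_2)^+|.$$
The same identity holds for $\widehat C$. From now on we write $C$ for $C-c_*$, so that $\inf C=0$.

Fix $(\xi,q)$ with $\ell=\widehat C(\xi,q)<\infty$. We must show that $C^\sharp(\xi,q)\le\ell$. Put $\mu_\xi=\delta_\xi$ if $\xi\in X$, and $\mu_\partial=0$. Use (D) at $(\mu_\xi,q)$, and use $\delta_\xi\otimes\widehat q$ as a competitor in Theorem 3.1. This gives
$$\inf_\gamma\big\{\mathcal T_C(\gamma)+k|\gamma|+A|(\mu_\xi-\gamma_1)^+|+A|(q-\gamma_2)^+|\big\}\le\ell+k.\tag{8}$$
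By monotonicity in $A$, (8) holds for all $k>0$ and $A\ge0$.

*Step 4: the case $\xi=x\in X$.* Take $A=2k$, and take a plan $\gamma$ within $1/k$ of the infimum in (8). With $s=\gamma_1(\{x\})$, rearranging gives
$$\mathcal T_C(\gamma)+k\big[(|\gamma|-s)+|1-s|+2|(q-\gamma_2)^+|\big]\le\ell+1/k.$$
As $k\to\infty$, all three nonnegative terms in the bracket tend to zero. The kernel $p=\gamma_x$ satisfies $sC(x,p)\le\ell+1/k$. Its total variation distance from $\gamma_2$ is at most $(|\gamma|-s)+|1-s|$, so $|(q-p)^+|\to0$. Thus $C^\sharp(x,q)\le\ell$. In particular, Step 1 is now available.

*Step 5: the case $\xi=\partial$.* Let $U\subset[0,\infty)^3$ consist of the vectors that dominate, coordinatewise,
$$\big(\mathcal T_{\widehat C}(\gamma),\ |\gamma|,\ |(q-\gamma_2)^+|\big)$$
for some plan $\gamma$ on $X\times Y$. This set is nonempty, and it is convex by Lemma A.2(1).

We claim that $z=(\ell,1,0)$ lies in its closure. Otherwise there is $\lambda\in\mathbb R^3$ with $\lambda\cdot z<\inf_{t\in U}\lambda\cdot t$. Since $U$ is upward closed, $\lambda\ge0$. Since $U\subset[0,\infty)^3$, the strict inequality survives a small increase of all coordinates of $\lambda$. After scaling, $\lambda=(1,k,A)$ with $k,A>0$. This contradicts (8), because $\mathcal T_{\widehat C}\le\mathcal T_C$.

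For each $\varepsilon>0$ there is therefore a plan with
$$\mathcal T_{\widehat C}(\gamma)\le\ell+\varepsilon,\qquad|\gamma|\le1+\varepsilon,\qquad|(q-\gamma_2)^+|\le\varepsilon.$$
Choose $(x',p')$ with $C(x',p')\le\varepsilon$. Add to $\gamma/(1+\varepsilon)$ the multiple of $\delta_{x'}\otimes p'$ that makes the total mass one. The resulting plan $\eta$ satisfies $\mathcal T_{\widehat C}(\eta)\le\ell+2\varepsilon$ and $|(q-\eta_2)^+|\le2\varepsilon$.

Step 1 turns $\eta$ into a probability plan $\gamma'$ with $\mathcal T_C(\gamma')\le\ell+3\varepsilon$ and $|(q-\gamma_2')^+|\le3\varepsilon$. Hence $C^\sharp(\partial,q)\le\ell$. ∎

### A.4 Proof of Theorem 3.3

Clearly (a) implies (b). Next, (b) implies (c) because $\mathcal D_C$ is lsc, and (c) implies (d) because $\mathcal E_C\le H$ on $\Sigma$.

Assume (d) and (N), and let $\mathcal D_C(\mu,\nu)<\infty$. Take $Q$ from Lemma A.3. Lemma A.2 with $h=\underline H+\varepsilon$ gives
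$$\mathcal E_C(\mu,\nu)\le\mathcal D_C(\mu,\nu)+\varepsilon(|\mu|+|\nu|).$$
This proves (a). If optimal plans exist on $\Sigma$, we can take $h=\underline H$, and the glued plan is optimal.

It remains to treat TV penalties with $\kappa\le0$. If $\kappa<0$, choose $(x,p)$ with $b_1+b_2+C(x,p)<0$. The plans $s\delta_x\otimes p$ with $s\to\infty$ show that $\mathcal E_C=\mathcal D_C=-\infty$ everywhere. Thus (a)–(d) all hold.

If $\kappa=0$, normalize with $t_i=-b_i$. Then $C\ge0$ and $F_i(0)<\infty$, so Lemma A.3 still applies. In the proof of Lemma A.2(2), assumption (N) served only to make the mixture finite. Instead, replace $\gamma^\sigma$ by the zero plan wherever $|\gamma^\sigma|>R$. This increases the final bound by at most
$$\max_iF_i(0)\cdot Q\{\sigma:|\gamma^\sigma|>R\},$$
which tends to zero as $R\to\infty$. Hence (d) again implies (a). ∎

### A.5 Proof of Corollary 3.1

Assume (N). By Lemmas A.2 and A.3, it suffices to find a plan with $\mathrm{ET}_C(\gamma|\sigma)\le\underline H(\sigma)$ for each $\sigma=(r\delta_x,\nu)$ with $\underline H(\sigma)<\infty$. Take the data of Lemma A.4. If $s=0$, the zero plan works by (5). So let $s>0$, which forces $\ell<\infty$.

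Suppose first that a subsequence of $(x_n)$ converges to some $x'$. This is always so when $r>0$, with $x'=x$. Under (L1), $(p_n)$ is tight along this subsequence. If instead $b_2=\infty$, then (5) forces $|q|=1$, so $|p_n-q_n|\to0$ and $p_n\to q$. In either case a further subsequence converges to a probability measure $p\ge q$, and $C(x',p)\le\ell$. By Lemma A.1(2) and (5), the plan $s\delta_{x'}\otimes p$ works.

Suppose now that $(x_n)$ has no cluster point. Then $r=0$ and $f(s,r)=b_1s$. Under (L2), tightness of the convergent sequence $(q_n)$ and the bound $q_n\le p_n$ give $q=0$. The zero plan then works by (5). If instead $a_2\le b_1+\inf C$, Lemma A.1(2) gives
$$\mathrm{ET}_C(0|\sigma)=\mathcal F_2(0|\nu)\le\mathcal F_2(sq|\nu)+a_2s|q|\le\mathcal F_2(sq|\nu)+s(b_1+\ell)\le\underline H(\sigma).\qquad∎$$

### A.6 Proof of Theorem 3.4

Assume (N), and put $g_1(x)=b_2+\inf_yc(x,y)$ and $g_2(y)=b_1+\inf_xc(x,y)$. Both functions take values in $[c_0,\infty]$.

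The function $I_i$ is concave and nondecreasing, and it equals its supremum $F_i(0)$ exactly for $t\ge a_i$. On $[c_0,\infty]$ it is therefore continuous, strictly increasing up to $a_i$, and constant afterwards. It follows that
$$I_i(g_i)\text{ is lsc}\iff I_i(g_i)=I_i(\underline{g_i})\iff a_i\wedge g_i=a_i\wedge\underline{g_i}\iff a_i\wedge g_i\text{ is lsc}.\tag{9}$$

For the data $(\delta_x,0)$, mass that starts outside $x$ only increases the objective. Optimizing over the remaining plans, and arguing symmetrically in $y$, gives
$$\mathcal E_C(\delta_x,0)=I_1(g_1(x)),\qquad\mathcal E_C(0,\delta_y)=I_2(g_2(y)).\tag{10}$$
If (D) holds, these functions are lsc. By (9), this proves necessity.

For sufficiency we check condition (d) of Theorem 3.3. Let $\sigma=(r\delta_x,\nu)$ satisfy $\underline H(\sigma)<\infty$, and take the data of Lemma A.4.

*Case $r>0$.* Put $m=s(1-|q|)$ and
$$B=f(s,r)+\mathcal F_2(sq|\nu)+s\int c(x,y)\,q(dy).$$
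We have
$$C(x_n,p_n)\ge\int c(x_n,y)\,q_n(dy)+(1-|q_n|)\inf_yc(x_n,y).$$
Passing to the limit and using (5) gives $\underline H(\sigma)\ge B+m\,\underline{g_1}(x)$.

By Lemma A.1(2), the plans $s\delta_x\otimes q+m\delta_{(x,y)}$ with $y\in Y$ give $\mathcal E_C(\sigma)\le B+mg_1(x)$. Likewise, the plan $s\delta_x\otimes q$ gives $\mathcal E_C(\sigma)\le B+ma_1$. By hypothesis and (9), $a_1\wedge g_1\le\underline{g_1}$. Hence $\mathcal E_C(\sigma)\le\underline H(\sigma)$.

*Case $r=0$.* Since $b_1+C(x_n,p_n)\ge q_n(\underline{g_2})$, we have $b_1+\ell\ge q(\underline{g_2})$. By (5) and Lemma A.1(3),
$$\underline H(\sigma)\ge\mathcal F_2(sq|\nu)+s\,q(\underline{g_2})\ge\int I_2(\underline{g_2})\,d\nu.$$
By (9) and (10), the last integrand equals $\mathcal E_C(0,\delta_y)$. Apply Lemma A.2 to the image of $\nu$ under $y\mapsto(0,\delta_y)$, with $h=I_2(\underline{g_2})+\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\mathcal E_C(\sigma)\le\underline H(\sigma)$. ∎

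### A.7 Proof of Theorem 3.5

*Sufficiency.* Case 3 follows from Corollary 3.1. For the other two cases, (1) shows that $\mathcal E_C$ is finite and Lipschitz in total variation.

In case 1, the spaces are countable and discrete, so weak convergence implies convergence in total variation. Condition (c) of Theorem 3.3 follows.

In case 2 we check condition (d). At points with $r>0$, the argument of Section A.5 applies, because it uses only (L1) there. At a point $\sigma=(0,\nu)$, every sequence $\sigma_n\to\sigma$ in $\Sigma$ converges in total variation. Hence
$$\mathcal E_C(\sigma)=\lim_n\mathcal E_C(\sigma_n)\le\liminf_nH(\sigma_n).$$
This argument for case 2 is valid for any lsc convex cost and any TV penalties with $\kappa>0$.

*Necessity.* Fix $\theta\in(0,1)$ with $b_2\theta<\min\{a_1,a_2(1-\theta)\}$. An infinite compact space is not discrete. So if none of 1–3 holds, one of the three cases below occurs. In each case we take $C=0$ on a closed set $\Gamma\subset X\times\mathcal P(Y)$ with convex sections, and $C=\infty$ elsewhere. We show that $\mathcal E_C$ is not lsc, which rules out (D).

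*(A) $Y$ is not compact and $X$ is not discrete.* Choose distinct points $x_n\to x$ with $x_n\ne x$, a sequence $(z_n)$ in $Y$ without cluster points, and any $y\in Y$. Put $p_n=(1-\theta)\delta_y+\theta\delta_{z_n}$ and $\Gamma=\{(x_n,p_n):n\ge1\}$. This set is closed because $(p_n)$ has no tight subsequence. Plans of finite cost have $\gamma_1(\{x\})=0$. For $\nu=(1-\theta)\delta_y$ we obtain
$$\mathcal E_C(\delta_{x_n},\nu)\le b_2\theta<a_1\le\mathcal E_C(\delta_x,\nu).$$

*(B) $Y$ is neither compact nor discrete.* Choose $y_n\to y$ with $y_n\ne y$, and points $z_n\ne y$ without cluster points. Put $p_n=(1-\theta)\delta_{y_n}+\theta\delta_{z_n}$ and
$$K=\Big\{\sum_n\lambda_np_n:\lambda\in\mathcal P(\mathbb N)\Big\},\qquad\Gamma=X\times K.$$
A compact subset of $Y$ contains $z_n$ for only finitely many $n$. The weights of a convergent sequence in $K$ are therefore tight on $\mathbb N$, and a subsequence of them converges in $\ell^1$. Hence $K$ is closed. No element of $K$ charges $y$, so for any $x\in X$,
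$$\mathcal E_C(\delta_x,(1-\theta)\delta_{y_n})\le b_2\theta<a_2(1-\theta)\le\mathcal E_C(\delta_x,(1-\theta)\delta_y).$$

*(C) $X$ is not compact, $Y$ is not discrete, and $a_2>b_1$.* Choose distinct points $x_n$ without cluster points, and $y_n\to y$ with $y_n\ne y$. For $\Gamma=\{(x_n,\delta_{y_n}):n\ge1\}$,
$$\mathcal E_C(0,\delta_{y_n})\le b_1<a_2\le\mathcal E_C(0,\delta_y).\qquad∎$$

### A.8 Proof of Corollary 4.1

By case 2 of Section A.7, (D) holds. Given an admissible pair $(\varphi,\psi)$, put $w=\psi\wedge a_2$. Then $w^C\ge\varphi\ge-b_1$. So $w$ is feasible, and its objective is at least that of $(\varphi,\psi)$.

Conversely, let $w$ be feasible. The function $w^C$ is lsc because $\mathcal P(Y)$ is compact. Inequality (3), applied to the bounded Borel pair $(a_1\wedge w^C,w)$, bounds the objective by $\mathcal E_C(\mu,\nu)$.

Finally, the feasible set is compact and contains $(-b_2,\dots,-b_2)$, and the objective is Lipschitz in $w$. Hence the maximum is attained. ∎
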